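# A DICHOTOMY FOR ORTHONORMAL LEARNING WITH REGULAR TRACE CRITERIA

Claude

*Autonomous unpublished manuscript*

A layer with orthonormal connection matrix $M$ turns $k$ input covariances $C_j$ into the output covariances $M^TC_jM$. This paper determines which functions of the output covariances can be optimized, within the class of analytic trace criteria whose one-neuron version has no critical point. Exactly one of two alternatives holds. In the first, the criterion is the sum of the eigenvalues of a possibly non-linear symmetric eigenvalue problem. Every local minimum is then global and, for data in a fixed compact range, any fixed error per neuron is attainable in polynomial time. In the second, the criterion has spurious local minima on some instances and is NP-hard to optimize within some fixed error per neuron, even for covariances arbitrarily close to multiples of the identity. Within this class, Ky Fan's principle therefore has a converse. Two criteria may agree on all commuting covariances and still lie on opposite sides.

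*Keywords*: Learning with orthonormality constraints; subspace learning; Ky Fan principle; non-linear eigenvalue problem; complexity dichotomy.

## 1. Introduction

Fiori [9] gave a common form to the learning rules that keep a connection matrix orthonormal. His framework accepts general smooth criteria, and his convergence theorems are local. The two subspace criteria that he takes from the literature, Oja's trace and Xu's determinant, both lead to eigenvalue problems. The appeal of a general framework is that it should reach further, and the same hope underlies later generic solvers for dimensionality reduction [6].

This raises a question that comes before the choice of a learning rule: for which criteria can an orthonormal layer be trained to its optimum at all? We answer it for regular analytic trace criteria of any fixed number of covariances.

### 1.1. *First formalization of the problem*

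Fix an open convex set $\mathcal O\subset\mathbb R^k$. The *range* of a tuple $X=(X_1,\dots,X_k)$ of real symmetric $q\times q$ matrices is the set of points $v^TXv=(v^TX_1v,\dots,v^TX_kv)$ with $|v|=1$. The tuples with range in $\mathcal O$ form an open convex set $\mathcal D_q$.

A *trace criterion* is a family of real-analytic functions $\Phi:\mathcal D_q\to\mathbb R$, $q\ge1$, which near each scalar tuple $zI$, $z\in\mathcal O$, has an expansion

$$\Phi(zI+H)=\sum_{w}c_w\operatorname{tr}(H_{w_1}\cdots H_{w_l}),\qquad |c_w|\le\kappa^{l+1}.\tag{1}$$

The sum runs over the words $w$ of length $l\ge0$ in $1,\dots,k$. The coefficients, the constant $\kappa$ and the radius of validity in spectral norm may depend on $z$, but not on $q$. Examples are traces of non-commutative polynomials and, for positive definite tuples, $\log\det X_1$, $\operatorname{tr}(X_2^{-1}X_1)$, $\operatorname{tr}(X_1\log X_2)$ and $\operatorname{tr}(X_1^{1/2}X_2X_1^{1/2})^{1/2}$.

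The *symbol* $\phi:\mathcal O\to\mathbb R$ is the criterion for one neuron, $q=1$. We call $\Phi$ *regular* if $\phi$ has no critical point. We call $\phi$ *flat* if $\phi''(x)[v,v]=0$ whenever $\nabla\phi(x)\cdot v=0$. Put

$$t_i(X)=\min_{\dim V=i}\ \max_{v\in V,\ |v|=1}\phi(v^TXv),\qquad \Lambda(X)=\sum_{i=1}^q t_i(X).\tag{2}$$

A regular $\Phi$ is a *Ky Fan criterion* if $\phi$ is flat and $\Phi=\Lambda$.

The criterion is fixed throughout. An *instance* consists of a rational tuple $C\in\mathcal D_p$ and a number $q\le p$. The task is to minimize

$$U(M)=\Phi(M^TC_1M,\dots,M^TC_kM),\qquad M\in\mathbb R^{p\times q},\quad M^TM=I_q .$$

This value depends only on the span of $M$. A *trap* is an open set $\mathcal T$ of subspaces with

$$\min U<\min_{\overline{\mathcal T}}U<\min_{\partial\mathcal T}U .$$

In particular, a trap contains a local minimum that is not global.

**Theorem 1**

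*Let $\Phi$ be a regular trace criterion on $\mathcal O$.*

*(a) If $\Phi$ is a Ky Fan criterion, then $\min U=t_1(C)+\dots+t_q(C)$ and every local minimum is global. For each compact $\mathcal K\subset\mathcal O$ and each $\varepsilon>0$, a polynomial-time algorithm finds a subspace with $U\le\min U+\varepsilon q$ on all instances with range in $\mathcal K$.*

*(b) Otherwise, every open ball in $\mathcal O$ contains a compact set $\mathcal K$ with two properties. Some instance with range in $\mathcal K$ has a trap. Moreover, for some $\gamma>0$, it is NP-hard to distinguish $\min U\le\vartheta$ from $\min U\ge\vartheta+\gamma q$, given a rational $\vartheta$ and an instance with range in $\mathcal K$.*

So, in this class, absence of spurious minima characterizes the Ky Fan criteria unconditionally. If $\mathrm P\ne\mathrm{NP}$, approximability to every fixed error per neuron characterizes them as well.

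### 1.2. *Connections to other theories*

Part (a) is essentially classical. It rests on Fan's principle [7] and on the minimax theory of non-linear eigenvalue problems of Rogers [15] and Hadeler [10]. The contribution is part (b).

General quadratic optimization is NP-hard on Grassmann and Stiefel manifolds [12, 13]; tractable and hard regimes are studied in [17]. Recent work proves hardness of particular structured problems, including the unbalanced Procrustes problem [16] and two orthogonal trace problems [19, 20]. The criterion $\operatorname{tr}X_1-\frac12\operatorname{tr}X_2^2$ is known to have spurious minima [1]. These works either take the objective as part of the input or treat one objective. We know of no earlier classification of trace criteria.

The form of the statement follows the dichotomies of Thapper and Živný [18] and of Cubitt and Montanaro [5]. Three ideas in the proof are borrowed: perturbation gadgets from Hamiltonian complexity [11], the use of expansion to control almost commuting matrices [14], and the classical Lyapunov–Schmidt reduction. The main difficulty is to find a gadget for *every* criterion outside the Ky Fan class, including those that agree with a Ky Fan criterion on all commuting tuples.

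*Notation*: The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ denote the Frobenius product and norm, and $\|\cdot\|_2$ denotes the spectral norm. A *contraction* satisfies $\|X\|_2\le1$. Projections are orthogonal. We write $[A,B]=AB-BA$ and $\operatorname{sym}A=(A+A^T)/2$.

## 2. General Results on Ky Fan Criteria

### 2.1. *Some useful notes on flat symbols*

Let $\phi$ be analytic, flat and without critical points. Its level hypersurfaces have zero second fundamental form, so they are locally hyperplanes. By analyticity, $\phi$ is constant on the whole section of $\mathcal O$ by each such hyperplane. A segment along which the derivative of $\phi$ vanishes somewhere therefore lies in one section. By Rolle's theorem, each level set is a single section:

$$\{\phi=t\}=\mathcal O\cap\{\ell_t=0\}.$$

We normalize the affine function $\ell_t$ to have unit gradient directed along $\nabla\phi$. Parametrizing a transversal segment by $\phi$ shows that $\ell_t$ is analytic in $t$. Moreover,

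$$\operatorname{sign}\ell_t(x)=\operatorname{sign}(\phi(x)-t),\qquad \partial_t\ell_t(x)<0\ \text{ if }\phi(x)=t.\tag{3}$$

The inequality follows by differentiating $\ell_{\phi(x)}(x)=0$.

For $X\in\mathcal D_q$ put $L(t)=\ell_t(X)$, the constant term multiplying $I$. Non-zero vectors in $\ker L(t)$ are *eigenvectors* of $X$ with *eigenvalue* $t$. By (2) and (3), the negative index of $L(t)$ counts the $t_i<t$, and its nullity counts the $t_i=t$.

The eigenspaces are independent. Indeed, suppose inductively that $\phi(v^TXv)<t$ on the unit sphere of the sum $S$ of the eigenspaces below $t$. Then $L(t)$ is negative definite on $S$. Hence $S\cap\ker L(t)=0$, and $\phi(v^TXv)\le t$ on the unit sphere of $S\oplus\ker L(t)$. This continues the induction.

### 2.2. *Learning with a Ky Fan criterion*

**Theorem 2**

*For $\phi$ as above, $\Lambda$ is a trace criterion. Its minimum on an instance is $t_1(C)+\dots+t_q(C)$, attained on every span of independent eigenvectors for these eigenvalues. Every local minimum is global.*

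**Proof**

*Analyticity.* By (3), $L'(t)$ is negative definite on $\ker L(t)$. In each eigenspace choose a basis $v_i$ that is orthonormal for $-L'(t)$. A Schur complement shows that $\det L$ vanishes at $t$ to the order $\dim\ker L(t)$, and that $L^{-1}$ has a simple pole there with residue $-\sum v_iv_i^T$. Hence

$$\Lambda(X)=\frac1{2\pi i}\oint t\operatorname{tr}\big(L(t)^{-1}L'(t)\big)\,dt\tag{4}$$

over small circles around the eigenvalues.

The same circles serve for nearby $X$. They still enclose $q$ zeros, and the real numbers $t_i(X)$ account for all of these. Thus $\Lambda$ is analytic. At a scalar tuple, the circle and the neighborhood can be chosen independently of $q$. The Neumann series of $L^{-1}$ then turns (4) into an expansion (1).

*Minimum.* Definition (2) gives $t_i(M^TCM)\ge t_i(C)$. Eigenvectors of $C$ in the span of $M$ remain eigenvectors after compression, so the stated spans give equality.

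*Local minima.* Take $X=M^TCM$, with eigenvectors $v_i$ as above. Differentiate (4) in a direction $Z$ with $M^TZ=0$ and integrate by parts. The residues give

$$dU[Z]=2\sum_i (Zv_i)^T\,\ell_{t_i}(C)\,Mv_i,\qquad t_i=t_i(X).$$

The vectors $Zv_i$ are arbitrary in the orthogonal complement of the span. So at a critical point the $u_i=Mv_i$ are eigenvectors of $C$.

If this point is not a global minimum, some eigenvector $u$ outside the span has eigenvalue below $t_q$. Replace $u_q$ by $u_q+\varepsilon u$. The eigenvalues $t_1,\dots,t_{q-1}$ persist. On the new subspace, $\ell_{t_q}(C)$ is negative semidefinite and its nullity has dropped by one. The remaining eigenvalue is therefore below $t_q$, and $U$ has decreased for every $\varepsilon\neq0$. □

## 3. Hardness of Two Model Problems

### 3.1. *A problem with boundedly many blocks*

We use two published results.

- For some $\gamma_0>0$, the following is NP-hard [3]. Given $\vartheta_0$ and the adjacency matrix $A$ of a cubic graph on $n$ vertices, distinguish whether $\min_{x\in\{\pm1\}^n}x^TAx$ is at most $\vartheta_0$ or at least $\vartheta_0+\gamma_0n$.
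- The group $\mathrm{SL}_3(\mathbb Z)$ has property (T) [2]. Thus, in every orthogonal representation, the distance of a vector from the fixed subspace is at most an absolute constant times its largest displacement under the six elementary generators.

**Theorem 3**

*For some $\gamma_1>0$ the following problem is NP-hard. The input is a rational $\vartheta$ and a rational skew-symmetric contraction $K$ of even size $d$, partitioned into a $10\times10$ array of equal blocks, with zero diagonal blocks. With $W(X)=\langle K,XKX\rangle$, distinguish between:*

- *YES: $W(X)\le\vartheta$ for some diagonal sign matrix $X$ of trace zero;*
- *NO: $W(X)\ge\vartheta+\gamma_1d$ for every block-diagonal contraction $X$.*

**Proof**

Replace the graph by two disjoint copies, so that some optimal $x$ has zero sum. We may assume that $n$ exceeds any fixed constant.

Choose a prime between $n$ and $2n$. The group $\mathrm{SL}_3(\mathbb Z)$ acts doubly transitively on the $\nu$ points of the projective plane over the corresponding field. Let $G_1,\dots,G_6$ be the matrices $I_n\otimes\pi$, where $\pi$ runs over the permutation matrices of the generators.

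Take $n$ distinct rows of the largest Sylvester–Hadamard matrix of order at most $\nu$, and pad them with ones. This gives $h_u\in\{\pm1\}^\nu$ with $|h_u-h_v|^2\ge\nu$ for $u\ne v$. Put $G_7=\bigoplus_u\operatorname{diag}(h_u)$, $G_0=I$ and $N=n\nu$.

*Rigidity.* For every contraction $X$ of size $N$ there is $x\in[-1,1]^n$ with

$$\|X-\operatorname{diag}(x)\otimes I\|=O\big(\max_s\|[X,G_s]\|+\sqrt n\big).\tag{5}$$

To see this, average $X$ under conjugation by the group generated by $G_1,\dots,G_6$. By property (T), this moves $X$ by $O(\max_s\|[X,G_s]\|)$. By double transitivity, the average is $B\otimes(I-J)+B'\otimes J$, where $J$ projects on the constant vectors and $B,B'$ are contractions. It lies within $2\sqrt n$ of $B\otimes I$. Finally,

$$\|(B-\operatorname{diag}B)\otimes I\|\le\|[B\otimes I,G_7]\|\le\|[X,G_7]\|+2\|X-B\otimes I\| .$$

Taking $x$ to be the diagonal of $B$ proves (5).

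*Construction.* Label the blocks $a,b,0,\dots,7$. For an integer constant $\xi$, let the non-zero blocks above the diagonal be

$$K_{ab}=A\otimes I,\qquad K_{as}=\xi I,\qquad K_{bs}=\xi G_s .$$

For block-diagonal $X$,

$$\tfrac12W(X)=\langle K_{ab},X_aK_{ab}X_b\rangle+\xi^2\sum_{s=0}^7\operatorname{tr}\big((X_a+G_s^TX_bG_s)X_s\big).$$

For a sign vector $x$, the choice $X_a=X_b=-X_s=\operatorname{diag}(x)\otimes I$ gives the value $\nu x^TAx-16\xi^2N$.

For general contractions put $e_s=\|X_a-G_s^TX_bG_s\|$ and $e=\max_se_s$. The $s$-th trace is at least

$$-\sqrt{N(4N-e_s^2)}\ge-2N+e_s^2/4 .$$

Also $\|X_a-X_b\|\le e$ and $\|[X_b,G_s]\|\le2e$. By (5), for some $x\in[-1,1]^n$,

$$\begin{aligned}\tfrac12W(X)&\ge\nu x^TAx-16\xi^2N+\xi^2e^2/4-O\big(\sqrt N(e+\sqrt n)\big)\\&\ge\nu x^TAx-16\xi^2N-O\big(N/\xi^2+N/\sqrt\nu\big).\end{aligned}$$

The function $x^TAx$ is affine in each coordinate, so its minimum on the cube is attained at a sign vector. For large $\xi$ and $n$, the error is below $\gamma_0N/2$. Dividing $K$ by an integer constant makes it a contraction. □

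### 3.2. *Two quadratic criteria*

**Theorem 4**

*For either sign there is $\gamma_2>0$ for which the following problem is NP-hard. The input is a rational $\vartheta$ and rational symmetric matrices $D,E$ of even size $N$, with spectral norms bounded by a fixed constant. Distinguish whether the minimum of*

$$Q_\pm(R)=\operatorname{tr}(ER)\pm\operatorname{tr}(DRDR)$$

*over the projections of rank $N/2$ is at most $\vartheta$ or at least $\vartheta+\gamma_2N$.*

**Proof**

Take an instance $(K,\vartheta)$ of Theorem 3 and put $T=t\operatorname{diag}(I,2I,\dots,10I)$. We choose a small rational constant $t$ first, and then a small rational constant $\varepsilon$. Constants in $O(\cdot)$ may depend on $t$.

The block-diagonal part of a contraction $X$ is a contraction within $\|[T,X]\|/t$ of $X$. Hence, in the NO case, every contraction satisfies

$$W(X)\ge\vartheta+\gamma_1d-2\sqrt d\,\|[T,X]\|/t.\tag{6}$$

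We write $S=2R-I$, a symmetric involution of trace zero.

*Negative sign.* Let $N=d$ and

$$\Psi_-=\|[T,S]-\varepsilon K\|^2 .$$

Since $\|[T,S]\|^2=8\operatorname{tr}(T^2R)-8\operatorname{tr}(TRTR)$, this has the form $8Q_-$ plus a known constant.

The map $Z\mapsto SZS$ is an orthogonal involution that sends $[T,S]$ to its negative. Projecting on its fixed space gives

$$\Psi_-\ge\tfrac14\varepsilon^2\|K+SKS\|^2=\tfrac12\varepsilon^2\big(\|K\|^2+W(S)\big).$$

Comparison with a diagonal $S$ shows that a minimizer has $\|[T,S]\|\le2\varepsilon\sqrt d$. By (6), the NO case gives

$$\min\Psi_-\ge\tfrac12\varepsilon^2(\|K\|^2+\vartheta+\gamma_1d)-O(\varepsilon^3d).$$

In the YES case, let $V$ have zero diagonal blocks and solve $[T,V]=\frac12(K-XKX)$. It is symmetric and anticommutes with $X$. It is bounded in spectral norm because the number of blocks is fixed. With $\Omega=VX/2$, the involution $S=e^{\varepsilon\Omega}Xe^{-\varepsilon\Omega}$ equals $X+\varepsilon V+O(\varepsilon^2)$ in spectral norm. Therefore

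$$\min\Psi_-\le\tfrac12\varepsilon^2(\|K\|^2+\vartheta)+O(\varepsilon^3d).$$

*Positive sign.* Let $N=2d$, and write

$$S=\begin{pmatrix}T+\Delta_1&V\\V^T&-T+\Delta_2\end{pmatrix},\qquad \Psi_+=\|\Delta_1\|^2+\|\Delta_2\|^2+2\varepsilon\langle K,[T,V]\rangle .$$

From $R^2=R$ we get $\|R_{22}\|^2=\|R_{11}\|^2+\operatorname{tr}R_{22}-\operatorname{tr}R_{11}$. So $\Psi_+$ has the form $8Q_+$ plus a known constant, with $D=I\oplus0$.

From $S^2=I$ we get $[T,V]=-\Delta_1V-V\Delta_2$. With $Z_1=\operatorname{sym}(KV^T)$ and $Z_2=\operatorname{sym}(V^TK)$, completing squares yields

$$\Psi_+=\sum_{i=1}^2\|\Delta_i-\varepsilon Z_i\|^2+\varepsilon^2\big(W(V)-\tfrac12\|KV^T\|^2-\tfrac12\|V^TK\|^2\big).\tag{7}$$

The choice $\Delta_i=0$, $V=(I-T^2)^{1/2}$ gives $\Psi_+=0$. A minimizer therefore has $\|\Delta_i\|=O(\varepsilon\sqrt d)$, and hence $\|[T,V]\|=O(\varepsilon\sqrt d)$. By (6) and (7), the NO case gives

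$$\min\Psi_+\ge\varepsilon^2(\vartheta+\gamma_1d-\|K\|^2)-O(\varepsilon^3d).$$

In the YES case, start from $\Delta_i=0$ and $V=(I-T^2)^{1/2}X$. The corresponding $Z_i$ have zero diagonal blocks. So there are bounded skew-symmetric $\Omega_i$ with $[\Omega_1,T]=Z_1$ and $[\Omega_2,-T]=Z_2$.

Conjugate $S$ by $e^{\varepsilon\Omega_1}\oplus e^{\varepsilon\Omega_2}$. The sum in (7) becomes $O(\varepsilon^4d)$, and $V$ changes by $O(\varepsilon)$. For small $t$ we obtain

$$\min\Psi_+\le\varepsilon^2(\vartheta+\gamma_1d/2-\|K\|^2)+O(\varepsilon^3d).$$

For either sign, a small $\varepsilon$ leaves a gap proportional to $N$. □

## 4. Criteria Outside the Ky Fan Class

### 4.1. *Magnifying a criterion*

Fix a point $z\in\mathcal O$. Affine changes of coordinates in $\mathbb R^k$ commute with compression, and subtracting $q\phi(z)$ from $\Phi$ is harmless. So we may assume that $z=0$, $\phi(0)=0$ and $\nabla\phi(0)=(1,0,\dots,0)$.

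The *magnified criterion* is $\Phi^\tau(X)=\tau^{-1}\Phi(\tau X)$, where $\tau>0$. In terms of $P=MM^T$, its value on a tuple $C$ is

$$F(P)=\operatorname{tr}(C_1P)+\sum_{w:\ l\ge2}\tau^{l-1}c_w\operatorname{tr}(C_{w_1}P\cdots C_{w_l}P).\tag{8}$$

For bounded $C$ and small $\tau$, this series and its derivatives converge on all symmetric contractions $P$. Put $\mathcal G(P)=[\nabla F(P),P]$. Its norm is that of the gradient of $F$ along the manifold of projections.

Call a function $\mathcal N$ on symmetric contractions *$\varepsilon$-small* if $\|\nabla\mathcal N\|_2\le\varepsilon$ and $|\mathcal N''[Z,Z]|\le\varepsilon\|Z\|^2$. The sum in (8) is $O(\tau)$-small, independently of the matrix size.

Fix $Y=\operatorname{diag}(y_1,\dots,y_n)$ and an index $r$, with $y_i<0$ for $i<r$, $y_r=0$, and $y_i>0$ for $i>r$. Among projections of rank $(r-\frac12)N$, the minimizers of $\operatorname{tr}((Y\otimes I_N)P)$ are

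$$\bar P(R)=\sum_{i<r}e_ie_i^T\otimes I_N+e_re_r^T\otimes R,$$

where $R$ is any projection of rank $N/2$. The next result controls a perturbed minimum by a family of almost critical points.

**Theorem 5**

*There are $\varepsilon_0,c_0>0$, depending only on $Y$, with the following property. Suppose that $F(P)-\operatorname{tr}((Y\otimes I)P)$ is $\varepsilon_0$-small. Let $O_R$ be orthogonal matrices with*

$$\|O_R-I\|_2\le\varepsilon_0,\qquad\|O_R-O_{R'}\|\le\varepsilon_0\|R-R'\| .$$

*If all the projections $P_R=O_R\bar P(R)O_R^T$ satisfy $\|\mathcal G(P_R)\|\le\zeta$, then, over all projections $P$ of rank $(r-\frac12)N$,*

$$\min_PF(P)\ge\min_RF(P_R)-c_0\zeta^2 .$$

**Proof**

*The linear term.* Let $P$ have $N\times N$ blocks $P_{ij}$, and put

$$e=\sum_{i<r}\operatorname{tr}(I-P_{ii})+\sum_{i>r}\operatorname{tr}P_{ii}.$$

Then $|\operatorname{tr}P_{rr}-N/2|\le e$ and $\operatorname{tr}(P_{rr}-P_{rr}^2)=\sum_{i\ne r}\|P_{ir}\|^2\le e$.

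Let $R'$ project on the top $N/2$ eigenvectors of $P_{rr}$. Either all their eigenvalues are at least $1/2$, or all the others are below $1/2$. In both cases $\operatorname{tr}(P_{rr}R')\ge N/2-3e$. Hence $\|P-\bar P(R')\|^2\le8e$.

Let $y>0$ be a lower bound for the non-zero $|y_i|$. The linear term exceeds its minimum by at least $ye$. So, for every $R$,

$$\operatorname{tr}\big((Y\otimes I)(P-\bar P(R))\big)\ge\frac y8\min_{R'}\|P-\bar P(R')\|^2.\tag{9}$$

*The perturbation.* Given $P$, choose $R$ minimizing $s=\|P-P_R\|$, and put $\tilde P=O_R^TPO_R$. Let $\bar P(R')$ be nearest to $\tilde P$, at distance $s'\le s$. Then $\|R-R'\|\le2s$, and

$$s\le\|P-P_{R'}\|\le s'+2\|O_R-O_{R'}\|\le s'+4\varepsilon_0s .$$

Thus $s'\ge s/2$ when $\varepsilon_0\le1/8$.

The function $\mathcal N(Z)=F(O_RZO_R^T)-\operatorname{tr}((Y\otimes I)Z)$ is $O(\varepsilon_0)$-small. Split matrices along the image and kernel of $\bar P(R)$. The off-diagonal part of $\nabla\mathcal N(\bar P(R))$ has norm at most $\zeta$. The two diagonal blocks of $\tilde P-\bar P(R)$ are semidefinite, with traces $\mp s^2/2$. Taylor's formula gives

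$$\mathcal N(\tilde P)-\mathcal N(\bar P(R))\ge-\zeta s-O(\varepsilon_0)s^2 .$$

Adding (9) for $\tilde P$, and taking $\varepsilon_0$ small, we get

$$F(P)-F(P_R)\ge ys^2/64-\zeta s\ge-16\zeta^2/y .\qquad\square$$

### 4.2. *From a small obstruction to hardness*

A *gadget* is a smooth path $C(s)$ of real $k$-tuples of symmetric $n\times n$ matrices with $C_1(0)=Y$. It may depend on $\tau$, which is always taken small in terms of $Y$ and a bound on $C(0)$.

Consider $F$ for the doubled tuple $C(\delta)\oplus C(-\delta)$ on $\mathbb R^n\otimes\mathbb R^2$, at rank $2r-1$. Let $R_\theta$ project on $(\cos\theta,\sin\theta)$. A tubular neighborhood of the circle $\bar P(R_\theta)$ has the fibers

$$\big\{e^\Omega\bar P(R_\theta)e^{-\Omega}\big\}.$$

Here $\Omega$ runs over a small fixed ball of skew-symmetric matrices that anticommute with $2\bar P(R_\theta)-I$ and whose $2\times2$ block in position $(r,r)$ vanishes.

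On each fiber, $\operatorname{tr}((Y\otimes I)P)$ has a non-degenerate minimum at $\Omega=0$. So, for small $\tau$ and $\delta$, the function $F$ has a unique minimizer $P(\theta,\delta)$ on each fiber. It depends smoothly on all parameters. Define the *reduced energy*

$$\mathcal E(\theta,\delta)=F(P(\theta,\delta)).$$

At $\delta=0$ the problem is invariant under $I\otimes\mathrm O(2)$. By uniqueness, $\mathcal E(\theta,0)$ is constant, and $P(\theta,0)$ is the conjugate of $\bar P(R_\theta)$ by

$$O_+\otimes R_\theta+O_-\otimes(I-R_\theta),$$

where $O_\pm$ are orthogonal and tend to $I$ with $\tau$. Differentiating (8) at this minimizer shows that $\partial_\delta\mathcal E(\theta,0)=a\cos2\theta$ for some number $a$. Put

$$c=\tfrac12\,\partial_\delta^2\big[\mathcal E(0,\delta)-\mathcal E(\pi/4,\delta)\big]_{\delta=0}.$$

We say that the gadget *splits* if $a=0$ and $c\ne0$.

**Theorem 6**

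*If $\Phi^\tau$ has a splitting gadget, then it has an instance with a trap, and it is NP-hard to minimize within $\gamma q$ for some $\gamma>0$, in the sense of Theorem 1(b). The instances can be taken arbitrarily close to $C(0)\otimes I$ in spectral norm.*

**Proof**

Given bounded symmetric matrices $D,E'$ of even size $N$, consider the tuple

$$C(0)\otimes I+\delta\,C'(0)\otimes D+\tfrac12\delta^2C''(0)\otimes D^2,\tag{10}$$

with $\delta^2e_re_r^T\otimes E'$ added to its first member. The rank is $q=(r-\frac12)N$.

Write $R_+=R$ and $R_-=I-R$. Put $O_R^0=O_+\otimes R_++O_-\otimes R_-$, and let $P_R^0$ be the conjugate of $\bar P(R)$ by $O_R^0$. In an eigenbasis of $R$, regard all matrices as $N\times N$ arrays of $n\times n$ blocks. Each index $u$ has a type $\alpha(u)\in\{+,-\}$. Both $C(0)\otimes I$ and $P_R^0$ are block diagonal, with blocks depending only on the type.

*Almost critical points.* Conjugate $P_R^0$ by $e^{\delta\Omega}$, with $\Omega$ skew-symmetric. The matrix $\mathcal G$ is a series of products of the data and $P$. Hence its term of order zero in $\delta$ is block diagonal, with blocks depending only on the type. The $(u,v)$ block of its first-order term has the form

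$$\mathcal L_{\alpha(u)\alpha(v)}(D_{uv},\Omega_{uv}).$$

The four maps $\mathcal L_{\alpha\beta}$ are linear and independent of $N$. The same formula holds whether or not $u=v$.

The doubled gadget is the case $N=2$, $D=\operatorname{diag}(1,-1)$, $E'=0$, up to $O(\delta^3)$. There $\mathcal G(P(\theta,\delta))=O(\delta^2)$. Indeed, the derivatives of $F$ along the fiber vanish, and $\partial_\theta\mathcal E=O(\delta^2)$ because $a=0$. In particular, the term of order zero vanishes.

At $\theta=0$, the matrix $D$ is diagonal in the eigenbasis of $R_\theta$. At $\theta=\pi/4$, it is off-diagonal. The first-order terms at these two angles supply matrices $\omega_{\alpha\beta}=-\omega_{\beta\alpha}^T$ with $\mathcal L_{\alpha\beta}(1,\omega_{\alpha\beta})=0$.

For general $N$ define

$$O_R=\exp\Big(\delta\sum_{\alpha,\beta}\omega_{\alpha\beta}\otimes R_\alpha DR_\beta\Big)\,O_R^0 .$$

The terms of orders zero and one in $\mathcal G(P_R)$ then vanish. The series give bounds in spectral norm that are independent of $N$, so $\|\mathcal G(P_R)\|=O(\delta^2\sqrt N)$. The remaining hypotheses of Theorem 5 hold for small $\tau$ and $\delta$. Therefore

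$$\min_PF(P)=\min_RF(P_R)+O(\delta^4N).\tag{11}$$

*Their values.* In the trace of a product of block-diagonal factors, one first-order insertion contributes through the entries $D_{uu}$. Two such insertions contribute through $D_{uv}^2$. A second-order insertion contributes through $D_{uv}^2$ or $E'_{uu}$. Hence, with coefficients independent of $N$,

$$\begin{aligned}F(P_R)={}&f_0N+\delta\sum_\alpha a_\alpha\operatorname{tr}(R_\alpha D)\\&+\delta^2\sum_{\alpha,\beta}c_{\alpha\beta}\|R_\alpha DR_\beta\|^2+\delta^2\sum_\alpha b_\alpha\operatorname{tr}(R_\alpha E')+O(\delta^3N).\end{aligned}\tag{12}$$

We may take $c_{+-}=c_{-+}$. The linear term of (8) shows that $b_+-b_-\to1$ as $\tau\to0$.

For the doubled gadget, $P_{R_\theta}$ and $P(\theta,\delta)$ are $O(\delta)$ apart, and both have gradient $O(\delta^2)$. By the trapezoidal rule in a chart, their values differ by $O(\delta^3)$. Comparison with (12) gives

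$$a_+-a_-=a=0,\qquad c_{++}+c_{--}-2c_{+-}=c .$$

*Hardness.* Take $D,E$ from Theorem 4 for the sign of $c$, and set

$$E'=\frac{|c|E-2(c_{+-}-c_{--})D^2}{b_+-b_-}.$$

Expanding $R_-=I-R$ in (12) and using (11), we obtain

$$\min F=f_*+\delta^2|c|\min Q_{\operatorname{sign}c}+O(\delta^3N).$$

Here $f_*$ is a fixed linear combination of $N$, $\operatorname{tr}D$, $\operatorname{tr}D^2$ and $\operatorname{tr}E$. A small constant $\delta$ leaves a gap proportional to $q$.

The instance is a combination of $I,D,D^2,E$ with finitely many fixed real matrix coefficients. This remains true when the magnification and the affine change of coordinates are undone. Replace these coefficients, and those of the threshold, by close rational ones. This changes all values by an arbitrarily small multiple of $N$, and gives a polynomial-time reduction.

*A trap.* For $N=2$ and $D=\operatorname{diag}(1,-1)$, the reduced energy is, up to a constant,

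$$\delta^2\big(c\cos^22\theta+(b_+-b_-)\operatorname{tr}(R_\theta E')\big)+O(\delta^3).$$

The first term has two wells on the circle $\theta\in\mathbb R/\pi\mathbb Z$. A suitable small $E'$ makes one of them strictly higher. For small $\delta$, the part of the tube over that well is a trap. The strict inequalities survive rational approximation of the data. □

### 4.3. *Existence of an obstruction*

**Theorem 7**

*Let $\Phi$ be a regular trace criterion that is not a Ky Fan criterion. Then there is a point $z$ at which $\Phi^\tau$ has a splitting gadget for every small $\tau>0$, with $Y$ fixed and $C(0)$ bounded.*

**Proof**

*Symbols that are not flat.* Magnify at a point where $\nabla\phi\cdot v=0$ and $\phi''[v,v]\ne0$. Take $n=r=1$ and $C(s)=sv$. Then

$$\mathcal E(\theta,\delta)=\tau^{-1}\phi(\tau\delta\cos2\theta\;v).$$

So $a=0$ and $c=\frac\tau2\phi''[v,v]\neq0$.

From now on $\phi$ is flat. By Theorem 2, $\rho=\Phi-\Lambda$ is a non-zero trace criterion with zero symbol. We construct two gadgets that differ only in the coupling to one extra coordinate. The minimizers of $\Lambda$ ignore this coupling, but $\rho$ responds to it at second order. This will force one of the two gadgets to split.

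*The leading part of $\rho$.* Let $m$ be the least order of a non-zero derivative of $\rho$ at any scalar tuple of any size. It is finite by analyticity, and $m\ge2$ by (1). Magnify at a point where $m$ is attained, and let $\rho_m$ be the part of degree $m$ there.

By (1), $\rho_m$ is invariant under orthogonal conjugation and vanishes on diagonal tuples. All derivatives of $\rho$ of order $m-1$ vanish along the scalar tuples. Differentiating this identity in a scalar direction shows that $\rho_m(X+vI)=\rho_m(X)$ for all $v\in\mathbb R^k$.

Choose a size $r$ at which $\rho_m\neq0$, and restrict $X_1$ to the form $\operatorname{diag}(y_1,\dots,y_r)$. The restriction is non-zero, so it depends on an off-diagonal entry of some $X_j$, $j\ge2$. By permutation symmetry we may take this entry in column $r$.

The corresponding partial derivative is a non-zero polynomial. It is therefore non-zero somewhere in the open set $y_r>\max_{i<r}y_i$. By translation invariance we may take $y_r=0$. Fix these $y_i$, and define

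$$g(X)=\sum_{i=1}^r\frac{\big(\nabla_j\rho_m(X)\big)_{ir}^2}{1-y_i},\tag{13}$$

where $\nabla_j$ is the gradient with respect to $X_j$.

As a polynomial in $X_2,\dots,X_k$, the function $g$ is not identically zero. It does vanish at diagonal tuples. There the gradient is diagonal, and its diagonal entries are zero because $\rho_m$ vanishes on such tuples. So $g$ is not constant. Choose a line $X(s)$, with $X_1$ fixed, along which

$$g'=\frac{d}{ds}g(X(s))\Big|_{s=0}\ne0 .$$

*Two gadgets.* Introduce an independent parameter $\eta$ by

$$\Phi^{\tau,\eta}(X)=\tau^{-1}\Lambda(\tau X)+\eta\,\tau^{-m}\rho(\tau X).$$

This equals $\Phi^\tau$ when $\eta=\tau^{m-1}$. It extends smoothly to $\tau=0$, where it equals $\operatorname{tr}X_1+\eta\rho_m(X)$.

For $\eta=0$ and small $\tau$, the tuple $X(s)$ has a unique optimal hyperplane, because the minimum at $\tau=0$ is unique and non-degenerate. Its unit normal $f(s,\tau)$ is smooth, with $f(s,0)=e_r$. For $\tau>0$ we have $\ell_0(x)=x_1$, so $X(s)$ has $r-1$ negative eigenvalues in the sense of Section 2. By Theorem 2, their eigenvectors span $f(s,\tau)^\perp$.

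Let $\sigma\in\{0,1\}$, let $\lambda$ be a small parameter, and let $\beta$ be a constant to be chosen. Define gadgets of size $n=r+1$ by

$$C_1(s)=(X_1+\lambda s\,e_re_r^T)\oplus1,\qquad C_j(s)=\begin{pmatrix}X_j(s)&\sigma(1+\beta s)f\\ \sigma(1+\beta s)f^T&0\end{pmatrix},$$

with $f=f(s,\tau)$, and $C_l(s)=X_l(s)\oplus0$ for the other indices. Let $\mathcal E_\sigma$ be their reduced energies for $\Phi^{\tau,\eta}$. These are smooth in $(\theta,\delta,\tau,\eta,\lambda)$. We study the difference $\Delta=\mathcal E_1-\mathcal E_0$.

*The case $\eta=\lambda=0$.* Let $\tau>0$. The eigenvectors of $X(s)$ with negative eigenvalues are orthogonal to $f$. Padded with zero, they remain eigenvectors of $C(s)$. The inertia of $C_1(s)$ shows that there are no further negative eigenvalues, and that zero is a simple eigenvalue with eigenvector $e_r$.

By Theorem 2, the doubled tuple has a circle of global minimizers. Each is spanned by the $2r-2$ eigenvectors with negative eigenvalues and one vector of $e_r\otimes\mathbb R^2$. This circle is independent of $\sigma$. It is uniformly close to the circle $\bar P(R_\theta)$, so it meets every fiber and consists there of the fiber minimizers.

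Thus $\mathcal E_\sigma$ is constant in $\theta$, and $P(\theta,\delta)$ is independent of $\sigma$. Its image is orthogonal to the two extra coordinates. On such subspaces $F$ does not depend on $\sigma$, for any $\eta$ and $\lambda$. The first derivative of a minimum value is the derivative taken at the fixed minimizer. Therefore

$$\Delta=\partial_\eta\Delta=\partial_\lambda\Delta=0\qquad\text{at }\eta=\lambda=0,\ \tau\ge0.\tag{14}$$

*The case $\tau=\eta=0$.* Now $F$ is linear, and $\mathcal G(\bar P(R_\theta))$ is supported in the $(r,r)$ block. So $\bar P(R_\theta)$ is the fiber minimizer for every small $\lambda$. Consequently

$$\mathcal E_\sigma=\text{const}+\lambda\delta\cos2\theta,\qquad\Delta=\partial_\eta\Delta=0\qquad\text{at }\tau=\eta=0.\tag{15}$$

*The second derivative in $\eta$.* Set $\tau=\lambda=0$. Use an orthonormal basis that diagonalizes both $Y\otimes I$ and $\bar P(R_\theta)$. Let $i$ index the basis vectors in the image of the projection and $o$ those in its kernel, with levels $y_i$ and $y_o$.

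To second order in $\Omega$, the linear part of $F$ increases by $\sum(y_o-y_i)\Omega_{oi}^2$. If the first variation of $\rho_m$ is $2\sum\psi_{io}\Omega_{oi}$, then the coefficient of $\eta^2$ in $\mathcal E_\sigma$ is

$$-\sum\frac{\psi_{io}^2}{y_o-y_i},$$

summed over the fiber coordinates.

Only the $\psi_{io}$ for which $o$ is an extra coordinate depend on $\sigma$. For these, $y_o=1$. Let $\hat X$ be the doubled tuple compressed by $\bar P(R_\theta)$, and let $*$ be the index of $e_r\otimes(\cos\theta,\sin\theta)$. The two relevant values of $\psi_{io}$ are

$$\sigma\big(\nabla_j\rho_m(\hat X)\big)_{i*}\,(1+\beta\delta)\cos\theta\qquad\text{and}\qquad\sigma\big(\nabla_j\rho_m(\hat X)\big)_{i*}\,(1-\beta\delta)\sin\theta .$$

The coefficient of $\eta^2$ in $\Delta$ is therefore

$$A(\theta,\delta)=-(1+2\beta\delta\cos2\theta+\beta^2\delta^2)\,\hat g(\theta,\delta),\qquad\hat g=\sum_i\frac{(\nabla_j\rho_m(\hat X))_{i*}^2}{1-y_i}.$$

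The function $\hat g$ does not depend on $\beta$. In the eigenbasis of $R_\theta$, the tuple $\hat X$ has $X(\delta\cos2\theta)$ as its first diagonal block, and off-diagonal blocks of size $O(\delta)$. Changing the sign of these off-diagonal blocks is a conjugation that leaves $\hat g$ unchanged. Hence

$$\hat g(\theta,\delta)=g(X(0))+g'\delta\cos2\theta+O(\delta^2).$$

It follows that the coefficient of $\delta^2$ in $A(0,\delta)-A(\pi/4,\delta)$ is $A_*=A_0-2\beta g'$, with $A_0$ independent of $\beta$. Since $g'\ne0$, we can fix $\beta$ so that $A_*\ne0$.

*Conclusion.* By (14), (15) and Taylor's formula in $(\eta,\lambda)$,

$$\Delta=\eta^2A(\theta,\delta)+O\big((\tau+|\eta|+|\lambda|)(\eta^2+\lambda^2)\big).\tag{16}$$

The same estimate holds for the first two derivatives in $\delta$.

Let $a_\sigma$ and $c_\sigma$ be the numbers of Section 4.2 for the two gadgets, regarded as functions of $(\tau,\eta,\lambda)$. By (15), $a_\sigma=\lambda$ and $c_\sigma=0$ at $\tau=\eta=0$. So the equation $a_\sigma=0$ has a smooth solution $\lambda=\lambda_\sigma(\tau,\eta)$, and $\partial_\lambda c_\sigma=O(\tau+|\eta|)$.

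Since $\mathcal E_\sigma$ is constant in $\theta$ at $\eta=\lambda=0$, we have $\lambda_\sigma=O(\eta)$. Then (16) gives $\lambda_1-\lambda_0=O(\eta^2)$. Using (16) again,

$$c_1(\tau,\eta,\lambda_1)-c_0(\tau,\eta,\lambda_0)=\eta^2\big(A_*+O(\tau+|\eta|)\big).$$

For $\eta=\tau^{m-1}$ and small $\tau>0$, this is non-zero. Both gadgets have $a=0$, and at least one has $c\ne0$. □

**Proof of Theorem 1(b)**

Flatness is an analytic identity, and so is $\Phi=\Lambda$, by Theorem 2. If both held on a ball, they would hold on all of $\mathcal O$. So $\Phi$ is not a Ky Fan criterion on any ball. Apply Theorems 7 and 6 within the given ball. For small $\tau$, the resulting instances have their ranges in a compact subset of it. □

Part (b) also applies to a criterion with critical points, provided that it fails to be a Ky Fan criterion on one ball free of them.

### 4.4. *A case-study on polynomial criteria*

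Let $\Phi$ be the trace of a non-commutative polynomial whose symbol is not constant. Then either the conclusions of Theorem 1(b) hold, or

$$\Phi(X)=\operatorname{tr}h(a_1X_1+\dots+a_kX_k)\tag{17}$$

for real numbers $a_j$ and a polynomial $h$ in one variable.

Indeed, suppose that $\Phi$ is a Ky Fan criterion on some ball without critical points. The polynomial $\phi$ is constant on each entire level hyperplane. Hyperplanes of different levels are disjoint, hence parallel. So $\phi(x)=h(a\cdot x)$. Formula (2) gives (17) on the ball, and therefore everywhere.

Conversely, (17) is solved by the eigenvalues $\lambda_1\le\dots\le\lambda_p$ of the single matrix $\sum a_jC_j$. By Cauchy interlacing and its converse [8], the minimum is

$$\sum_{i=1}^q\min\{h(t):\lambda_i\le t\le\lambda_{i+p-q}\}.$$

### 4.5. *A case-study on sums of spectral criteria*

Let $\Phi=\sum_{j=1}^k\operatorname{tr}f_j(X_j)$ on a product of intervals, where $k\ge2$ and the $f_j$ are analytic with $f_j'\ne0$. Flatness requires

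$$\frac{f_j''(x_j)}{f_j'(x_j)^2}+\frac{f_l''(x_l)}{f_l'(x_l)^2}=0\qquad(j\ne l).$$

Each quotient must be constant. So either all $f_j$ are affine, or $k=2$ and, up to additive constants,

$$f_1(x)=c\log|x-a|,\qquad f_2(x)=-c\log|x-b| .$$

These are the ordinary and the generalized eigenvalue problems. Every other such sum falls under Theorem 1(b).

For example, $\sum_j\alpha_j\log\det X_j$ with non-zero weights extends Xu's determinant criterion to several covariances. It is a Ky Fan criterion exactly when $k=1$, or $k=2$ and $\alpha_1=-\alpha_2$.

### 4.6. *A case-study on distances between covariances*

On $\mathcal O=\{x_1>x_2>0\}$, consider the squared affine-invariant and log-Euclidean distances

$$\Phi_1=\|\log(X_2^{-1/2}X_1X_2^{-1/2})\|^2,\qquad\Phi_2=\|\log X_1-\log X_2\|^2 .$$

They agree on all commuting pairs, and their common symbol is flat. Both $\Phi_1$ and $-\Phi_1$ are Ky Fan criteria, being sums of a monotone function of the generalized eigenvalues.

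For $X_1=e^A$ and $X_2=e^B$, the Baker–Campbell–Hausdorff formula gives $\Phi_1-\Phi_2=\frac1{12}\|[A,B]\|^2$ plus terms of higher order. By analyticity, the two criteria differ on every open set of $2\times2$ pairs. Thus both minimizing and maximizing $\Phi_2$ fall under Theorem 1(b). No test on one neuron, or on commuting output covariances, can tell the tractable criterion from the hard one.

## 5. Implementation Issues

### 5.1. *An algorithm for Ky Fan criteria*

**Proof of Theorem 1(a)**

After Theorem 2, only the algorithm remains. Cover $\phi(\mathcal K)$ by a finite grid $s_0<s_1<\cdots$ with spacing $\varepsilon/2$. By (3) and compactness, there are rational affine functions $\ell^{(a)}$ that are negative on $\mathcal K\cap\{\phi\le s_a\}$ and positive on $\mathcal K\cap\{\phi\ge s_{a+1}\}$. They are fixed once and for all.

A subspace on which $\ell^{(a)}(C)$ is negative definite has the same property for $\ell^{(a+1)}(C)$. Rational symmetric elimination therefore produces nested subspaces $V_0\subset V_1\subset\dots\subset\mathbb R^p$, where $V_a$ is a maximal negative definite subspace for $\ell^{(a)}(C)$. The number of rounds is constant, so the time is polynomial. Output a $q$-dimensional subspace that refines this chain, and let $M$ be an orthonormal basis of it.

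Let $i\le q$, and let $s_a$ be the first grid point with $t_i(C)\le s_a$. Then $\dim V_a\ge i$, so the output meets $V_a$ in dimension at least $i$. Hence

$$t_i(M^TCM)<s_{a+1}\le t_i(C)+\varepsilon .$$

Summing over $i$ completes the proof. □

### 5.2. *Consequences for Lie-group learning rules*

Gradient flows on the orthonormal manifold, such as those of [4, 9], do not increase $U$. Fiori's mechanical rule reads

$$\dot M=\sigma BM,\qquad\dot B=H-H^T,\qquad H=-(\kappa\nabla U+\mu BM)M^T,$$

where we take $\sigma,\kappa>0$ and $\mu\ge0$. It satisfies

$$\frac d{dt}\Big(\kappa U+\frac\sigma4\|B\|^2\Big)=-\sigma\mu\|BM\|^2\le0 .$$

For both kinds of rule, a trap therefore retains an open set of initial states forever. Theorem 1(b) provides such a trap for every regular trace criterion outside the Ky Fan class. Unless $\mathrm P=\mathrm{NP}$, no deterministic polynomial-time choice of initial velocities, restarts or integration schemes attains an arbitrarily small fixed error per neuron on all instances.

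## 6. Conclusions

Among regular analytic trace criteria, three properties coincide: being a sum of eigenvalues as in (2) with a flat symbol, having no spurious local minimum on any instance, and, if $\mathrm P\ne\mathrm{NP}$, being approximable in polynomial time to every fixed error per neuron on compact ranges of data.

The hardness concerns worst-case data, with a number of neurons proportional to the number of inputs. The constant $\gamma$ depends on the criterion and on the range allowed for the data.

We have not classified criteria with constant symbol, such as $\|[X_1,X_2]\|^2$. For non-polynomial criteria whose symbols have critical points, only the hardness statement of Section 4.3 is asserted. Objectives that are not of the form (1), including trace ratios, weighted Brockett criteria and kurtosis contrasts, lie outside the theorem.
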